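# One Time-Varying Lyapunov Function per Mode Characterizes Strong ISS of Lipschitz Switched Impulsive Systems under One-Sided Dwell-Time Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse to the scalar comparison method for switched impulsive systems with inputs. The systems have finitely many modes and transitions, and their maps are Lipschitz when state and input are bounded. The sequences obey either a minimum or a maximum dwell time in each mode, or an average or reverse average dwell time with a given chatter bound. We show that uniform strong input-to-state stability (ISS) holds if and only if there is one time-varying Lyapunov function per mode whose scalar, input-free comparison systems are strongly globally uniformly asymptotically stable. The functions and their rates depend neither on the sequence nor on a timer, and nothing is lost in the dwell time or the chatter bound. Two planar time-invariant examples delimit the result. In the first, neither linear rates nor finitely many time-invariant Lyapunov functions with componentwise comparison can certify any dwell time. The second shows that the converse fails for every range dwell time $0<\theta_1<\theta_2<\infty$.

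## I. Introduction

The input-to-state stability (ISS) [2] of a switched or impulsive system usually depends on how often switches and impulses occur. The standard way to establish it is to assign a Lyapunov function to each mode and to bound the change of these functions along flows and across jumps. The bounds are then balanced by a dwell-time condition. Linear bounds were employed in [3]–[5], and nonlinear ones in [6]–[8].

Mancilla-Aguilar and Haimovich [1] gave this method a very general form. They allow time-varying functions and bounds, and deduce ISS, uniformly over a class of sequences, from the stability of a family of scalar systems without inputs. They distinguish weak ISS, where the transient decays with time, from strong ISS, where it also decays with the number of jumps. They close by asking to what extent their conditions are necessary.

The exact characterizations known to us give up some feature of the method. In [9], [10], the Lyapunov function is built for one given sequence. Converse theorems for hybrid systems [11], and the conditions for linear systems in [12], add a timer to the arguments of the function. The inequalities in [13], [14] involve the solutions of the individual modes.

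Della Rossa and Tanwani [15] retain the classical conditions, with time-invariant functions and linear rates, and identify the property that these characterize. That property implies stability for every chatter bound. They show that it is strictly stronger than stability under a given dwell time, even for planar linear systems. One may therefore expect that exact infinitesimal conditions require Lyapunov functions that know when the impulses have occurred.

In this paper we show that no such knowledge is needed. We consider finitely many modes and transitions, with maps that are Lipschitz for bounded states and inputs. Theorem III.1 states that the sequence-independent conditions of [1, Assumption 2], together with strong stability of the comparison systems, are necessary and sufficient for strong ISS. It applies to average and reverse average dwell time with a fixed chatter bound, and to modes that each have a minimum or a maximum dwell time. Under average dwell time, the flow condition can even be the classical $\dot v_i\le -v_i$, with functions that are locally Lipschitz away from the origin (Corollary III.2).

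The construction relies on two freedoms allowed in [1]: time-varying Lyapunov functions and nonlinear rates. Theorem IV.1 shows that both are indispensable, already for a smooth time-invariant planar system. For that system, one time-varying function succeeds where every finite vector of time-invariant functions, compared componentwise, fails. Theorem IV.2 shows that, among nondegenerate intervals of admissible dwell times, the converse holds precisely for the one-sided ones.

Section II introduces the systems and the classes of sequences. Section III contains the main result, and Section IV its limits. Section V collects the remaining proofs, and Section VI concludes.

**Notation.** The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, $|\cdot|$ is the Euclidean norm, $[a]_+=\max\{a,0\}$, and $\operatorname{sat}$ is the projection of $\mathbb R$ onto $[0,1]$. We write $D^+$ for the upper right Dini derivative, and
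$$D^+_f v(t,\xi,\mu)=\limsup_{h\to0^+}\frac{v(t+h,\xi+hf(t,\xi,\mu))-v(t,\xi)}{h}.$$

## II. Stability of Switched Impulsive Systems with Inputs

### A. Systems and stability definitions

Let $I$ be a finite set of modes and $J$ a finite set of transitions. Each $e\in J$ leaves a mode $e^-$ and enters a mode $e^+$. We suppose that every mode is left by some transition and entered by some transition.

A *sequence* $\sigma$ consists of an initial mode, a set of impulse times $\gamma_\sigma\subset(0,\infty)$ without finite limit points, and a transition out of the current mode at each impulse time. We denote by $\sigma_1(t)$ the mode at time $t$, and by $n^\sigma_{(s,t]}$ the number of impulses in $(s,t]$. The system $\Sigma_\sigma$, with state in $\mathbb R^n$ and input in $\mathbb R^m$, is
$$
\begin{aligned}
\dot x(t)&=f_{\sigma_1(t)}(t,x(t),u(t)), && t\notin\gamma_\sigma,\\
x(t)&=G_e(t,x(t^-),u(t)), && \text{if transition } e \text{ occurs at } t.
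\end{aligned}\tag{1}
$$
Solutions are right-continuous and do not jump at their initial time. Inputs are measurable and locally essentially bounded. A nonswitched impulsive system has one mode and one transition.

**Assumption 1.** The maps $f_i$ and $G_e$ vanish at $(t,0,0)$ and are Lipschitz on $\mathbb R_{\ge0}\times D$ for every bounded $D\subset\mathbb R^n\times\mathbb R^m$.

Let $\|u_{(t_0,t]}\|_\sigma$ be the larger of the essential supremum of $|u|$ on $(t_0,t]$ and its maximum on $\gamma_\sigma\cap(t_0,t]$.

**Definition II.1** ([1])**.** System (1) is *strongly ISS* over a class $\mathcal{SW}$ of sequences if there are $\beta\in\mathcal{KL}$ and $\nu\in\mathcal K_\infty$ such that
$$|x(t)|\le\max\big\{\beta\big(|x(t_0)|,\,t-t_0+n^\sigma_{(t_0,t]}\big),\ \nu(\|u_{(t_0,t]}\|_\sigma)\big\}\tag{2}$$
for all $\sigma\in\mathcal{SW}$, all inputs and solutions, and all $t\ge t_0\ge0$. It is *weakly ISS* if this holds with $n^\sigma_{(t_0,t]}$ omitted.

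### B. Certificates and comparison systems

The following is Assumption 2 of [1], with both measures equal to $|\xi|$. It makes no reference to any sequence.

**Definition II.2.** A *certificate* consists of locally Lipschitz functions $v_i(t,\xi)$, Carathéodory functions $\varphi_i:\mathbb R_{\ge0}^2\to\mathbb R$ and functions $\alpha_e:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$. For some $\phi_1,\phi_2,\chi,\pi\in\mathcal K_\infty$ and all $i,e,t,\xi,\mu$, they must satisfy:

a) $\phi_1(|\xi|)\le v_i(t,\xi)\le\phi_2(|\xi|)$;

b) $D^+_{f_i}v_i(t,\xi,\mu)\le-\varphi_i(t,v_i(t,\xi))$ if $v_i(t,\xi)\ge\chi(|\mu|)$;

c) $v_{e^+}(t,G_e(t,\xi,\mu))\le\alpha_e(t,v_{e^-}(t,\xi))$ if $v_{e^-}(t,\xi)\ge\chi(|\mu|)$;

d) $v_{e^+}(t,G_e(t,\xi,\mu))\le\pi(|\mu|)$ if $v_{e^-}(t,\xi)\le\chi(|\mu|)$.

Its *comparison systems* are
$$
\begin{aligned}
\dot z(t)&\le-\varphi_{\sigma_1(t)}(t,z(t)), && \text{for almost all } t,\\
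z(t)&\le\alpha_e(t,z(t^-)), && \text{if transition } e \text{ occurs at } t,
\end{aligned}\tag{3}
$$
where $z\ge0$ is right-continuous, has left limits, and is locally absolutely continuous between impulses.

We call (3) *strongly GUAS* (globally uniformly asymptotically stable) over $\mathcal{SW}$ if one $\beta\in\mathcal{KL}$ gives $z(t)\le\beta(z(t_0),t-t_0+n^\sigma_{(t_0,t]})$ for all $\sigma\in\mathcal{SW}$, all $t_0$ and all solutions. *Weak GUAS* omits $n^\sigma_{(t_0,t]}$. As usual, such an estimate is equivalent to a uniform $\mathcal K_\infty$ bound together with uniform attractivity from bounded sets; see the argument of [16, Proposition 2.5].

**Theorem II.3** ([1, Theorem III.1 and Remark 5])**.** *If (1) has a certificate for which (3) is weakly (strongly) GUAS over $\mathcal{SW}$, then (1) is weakly (strongly) ISS over $\mathcal{SW}$.*

**Remark 1.** Solutions of (3) can be lowered at will. At an impulse this is immediate. The left limit at any $t_1>t_0$ can also be lowered to any smaller nonnegative value. To do so, set $\dot z=-M(t)-C$ on a short interval before $t_1$, where $M$ is an integrable local bound for $|\varphi_i|$ and $C\ge0$ is chosen to reach that value. ∘

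### C. Ordered classes of sequences

Let $N_0\in\mathbb N$ and $\tau_D,\theta_i>0$. We are interested in the following classes.

- **(C1)** *Average dwell time*, denoted $\mathcal{SW}_{\rm adt}[N_0,\tau_D]$: $n^\sigma_{(s,t]}\le N_0+(t-s)/\tau_D$ for all $0\le s<t$.
- **(C2)** *Reverse average dwell time*: $n^\sigma_{(s,t]}\ge(t-s)/\tau_D-N_0$ for all $0\le s<t$.
- **(C3)** *Mode-dependent dwell times*: $I$ is partitioned into $I_{\min}$ and $I_{\max}$. Each flow interval in mode $i$ lasts at least $\theta_i$ if $i\in I_{\min}$, and at most $\theta_i$ if $i\in I_{\max}$. The interval starting at time $0$ is exempt from the lower bound.
- **(C4)** *All sequences.*

In each case the past restricts the future through the current mode and a single number, and a larger number leaves fewer possible futures. We call this number the debt. It is a normalized version of the timers used in hybrid models [11].

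A *debt rule* consists of rates $r_i\in\mathbb R$, thresholds $\bar q_e\in[0,1]$ and nondecreasing maps $a_e:[0,\bar q_e]\to[0,1]$. It acts on a debt $q\in[0,1]$ as follows.

- A flow of duration $h$ in mode $i$ is allowed if $q+r_ih\le1$. It changes $q$ to $[q+r_ih]_+$.
- A transition $e$ is allowed if $q\le\bar q_e$. It changes $q$ to $a_e(q)$.

A *word* $w=(h_0,e_1,h_1,\dots,e_N,h_N)$ lists flow durations $h_l\ge0$ and consecutive transitions, starting from a given mode. Its length is $|w|=N+\sum_lh_l$. Words converge if their transitions agree and their durations converge. Let $\mathcal W_i(q)$ be the set of words allowed from mode $i$ and debt $q$. By monotonicity,
$$q\le q'\quad\Longrightarrow\quad\mathcal W_i(q')\subset\mathcal W_i(q).\tag{4}$$

Given $\eta\in(0,1]$, call $e$ *repaying* if $\bar q_e=1$, $a_e(q)\le[q-\eta]_+$ for all $q$, and $r_{e^-},r_{e^+}$ are both positive or both nonpositive.

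**Definition II.4.** A class $\mathcal{SW}$ is *ordered* if it consists of all sequences that obey some debt rule from zero initial debt, and the following hold.

- **(O1)** For all $s\ge0$ and $q\in[0,1)$, every $w\in\mathcal W_i(q)$ is a limit of words in $\bigcup_{q'>q}\mathcal W_i(q')$ with positive durations, each of which is traced from time $s$ by some $\sigma\in\mathcal{SW}$.
- **(O2)** For some $\eta$ and every $T$, the number of nonrepaying transitions in an interval of length $T$ is bounded, uniformly over intervals and over $\mathcal{SW}$.

**Proposition II.5.** *The classes (C1)–(C4) are ordered.*

The proof is given in Section V-A.

## III. Main Result

**Theorem III.1.** *Let Assumption 1 hold, and let $\mathcal{SW}$ be an ordered class, for instance one of (C1)–(C4). Then (1) is strongly ISS over $\mathcal{SW}$ if and only if it has a certificate whose comparison systems are strongly GUAS over $\mathcal{SW}$. The functions $\alpha_e(t,\cdot)$ can be taken nondecreasing.*

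For (C1), weak and strong ISS coincide by [1, Proposition II.3], and the flow condition can be given its classical form.

**Corollary III.2.** *Let Assumption 1 hold, and let (1) be weakly ISS over $\mathcal{SW}_{\rm adt}[N_0,\tau_D]$. Then there are continuous functions $v_i$, locally Lipschitz for $\xi\ne0$, that satisfy a)–d) of Definition II.2 with $\varphi_i(t,z)=z$, and for which (3) is strongly GUAS over the same class.*

The corollary is proved in Section V-D.

**Example 1.** In [15, Example 1], a pair of planar linear modes is exponentially stable over $\mathcal{SW}_{\rm adt}[1,2.1]$ and unstable over $\mathcal{SW}_{\rm adt}[2,2.1]$. The classical conditions $\dot v_i\le-v_i$, $v_i\le Cv_j$, $\ln C<\tau_D$ do not involve $N_0$, so they cannot certify the dwell time $2.1$. Corollary III.2 does certify it, with two time-varying functions and with $Cv_j$ replaced by $\alpha_e(t,v_j)$. ∘

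The idea of the proof is the following. Fix a level $c$, and consider the states that are safe at that level when the debt is $q$. By (4), these sets grow with $q$, so they can be sublevel sets of a single function. We reserve an interval of its values for them, which we call a lane. Inside a lane the comparison variable obeys the debt rule, and thus the comparison system itself keeps the timer.

Sets belonging to nearby levels need not be nested, so we give lanes only to widely separated levels. Fixed lanes yield boundedness. To obtain convergence, we move the lanes downwards on a schedule chosen in advance.

We require two lemmas, proved in Sections V-B and V-C. Both assume that Assumption 1 holds and that (1) is strongly ISS over an ordered class. The first provides the logarithm of a timer-dependent Lyapunov function, by the standard constructions of [17], [19].

**Lemma III.3.** *There are a locally Lipschitz $\rho\in\mathcal K_\infty$, increasing homeomorphisms $\psi_1\le\psi_2$ from $(0,\infty)$ onto $\mathbb R$, and functions $W_i(t,q,\xi)$, $q\in[0,1]$, equal to $-\infty$ at $\xi=0$, with the following properties.*

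*a) $\psi_1(|\xi|)\le W_i(t,q,\xi)\le\psi_2(|\xi|)$ for $\xi\ne0$.*

*b) $W_i$ is nonincreasing and right-continuous in $q$. For compact $D\not\ni0$, it is Lipschitz in $(t,\xi)\in\mathbb R_{\ge0}\times D$, uniformly in $q$.*

*c) If $\dot x=f_i(t,x,d\rho(|x|))$ with $|d|\le1$, $h\ge0$ and $q+r_ih\le1$, then*
$$W_i(t+h,[q+r_ih]_+,x(t+h))\le W_i(t,q,x(t))-h.$$

*d) If $q\le\bar q_e$ and $|\mu|\le\rho(|\xi|)$, then*
$$W_{e^+}(t,a_e(q),G_e(t,\xi,\mu))\le W_{e^-}(t,q,\xi)-1.$$

Extend $W_i$ to $q\in\mathbb R$ by $W_i(t,q,\xi)=W_i(t,\operatorname{sat}q,\xi)$. Set $W_i^0(t,\xi)=W_i(t,0,\xi)$, $\Psi=\psi_2\circ\psi_1^{-1}$ and $\kappa=1/(2+2\max_i|r_i|)$. For $\xi\neq0$, define
$$Q_i(t,\xi,c)=\min\{q\in\mathbb R:\ W_i(t,q,\xi)\le c+\kappa q\}.\tag{5}$$
This is the least debt that makes $\xi$ safe at level $c$. Let $P_i=\Theta_i\circ Q_i$, where $\Theta_i$ is the identity if $r_i\le0$, and otherwise
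$$\Theta_i(q)=\begin{cases}-q^2,&q<0,\\ q,&0\le q\le1,\\ 1+(q-1)^2,&q>1.\end{cases}$$
At $\xi=0$ we set $Q_i=P_i=-\infty$.

**Lemma III.4.**

*a) $P_i$ is Lipschitz for $t\ge0$ and $(\xi,c)$ in any compact subset of $\{\xi\ne0\}$.*

*b) If $W_i^0\le c-1$, then $P_i\le-1$. If $W_i^0\ge\Psi(c+1)$, then $P_i\ge2$.*

*c) Let $x\ne0$ be as in Lemma III.3c), and let $c(\cdot)$ have Lipschitz constant $1/2$. Then $p(t)=P_i(t,x(t),c(t))$ satisfies*
$$D^+p\le r_i+K\sqrt{\operatorname{dist}(p,[0,1])}.$$
*One constant $K$ serves for all $(x(t),c(t))$ in a given compact subset of $\{\xi\ne0\}$, and $K=0$ if $r_i\le0$.*

*d) Let $\xi'=G_e(t,\xi,\mu)$ with $|\mu|\le\rho(|\xi|)$. If $q\in[0,\bar q_e]$ and $P_{e^-}(t,\xi,c)\le q$, then $P_{e^+}(t,\xi',c)\le a_e(q)$.*

*e) With $\xi'$ as in d) and $e$ repaying,*
$$W^0_{e^+}(t,\xi')\le W^0_{e^-}(t,\xi)-1,\qquad Q_{e^+}(t,\xi',c)\le Q_{e^-}(t,\xi,c)-\eta.$$

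*Proof of Theorem III.1.* Sufficiency is Theorem II.3. We prove necessity.

*Step 1: blocks.* For $k\in\mathbb Z$, define $b_k$ and $c_k$ by
$$b_0=0,\qquad b_{k+1}=1+\Psi(b_k+3),\qquad c_k=b_k+2.$$
Since $\Psi\ge\mathrm{id}$ is a homeomorphism of $\mathbb R$, these numbers are well defined and $b_{k+1}\ge b_k+4$.

Fix a strictly increasing Lipschitz function $S:\mathbb R\to(0,1)$ with $S(p)=(p+2)/5$ on $[-1,2]$. Whenever $c\ge b+2$ and $\Psi(c+1)\le b'-1$, define the *block*
$$B_i[b,c,b']=\operatorname{sat}\Big(\min\big\{W_i^0-b,\ \max\{W_i^0-b'+1,\ S(P_i(\cdot,\cdot,c))\}\big\}\Big).\tag{6}$$
This function of $(t,\xi)$ equals $0$ where $W_i^0\le b$, and $1$ where $W_i^0\ge b'$. By Lemma III.4b),
$$
\begin{aligned}
P_i<2&\ \Longrightarrow\ W_i^0<b'-1\ \text{ and }\ B_i[b,c,b']\le S(P_i),\\
P_i>-1&\ \Longrightarrow\ W_i^0>b+1\ \text{ and }\ B_i[b,c,b']\ge S(P_i).
\end{aligned}\tag{7}
$$
We use the blocks $B_i^k=B_i[b_k,c_k,b_{k+1}]$, and the blocks $B_i[b_k,c,b_{k+2}]$ with $c\in[c_k,c_{k+1}]$.

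*Step 2: the schedule.* Let $T_k=2+2(c_{k+1}-c_k)$. We select intervals $[t_*,t_*+T_k)$, called *$k$-windows*, as follows. For odd $k$, put $E_k=T_{k-1}+3T_k+T_{k+1}$. For even $k$, put $E_k=T_k+E_{k-1}+E_{k+1}$, and open a $k$-window at each nonnegative multiple of $E_k$.

For odd $k$, each interval $[jE_k,(j+1)E_k)$, $j\ge0$, meets at most one $(k-1)$-window and one $(k+1)$-window. The rest of it consists of at most three intervals of total length at least $3T_k$. Place one $k$-window there.

Thus distinct windows with equal or adjacent indices are disjoint, and a $k$-window opens in every time interval of length $2E_k$.

On a $k$-window, define $\lambda(t)$ and $c(t)$ in three stages.

1. For one time unit, $\lambda$ rises affinely from $0$ to $1$, and $c=c_{k+1}$.
2. Then $\lambda=1$, and $c$ falls to $c_k$ at speed $1/2$.
3. For the last time unit, $\lambda$ returns affinely to $0$, and $c=c_k$.

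*Step 3: the functions and their lanes.* For $\xi\ne0$, let
$$y_i(t,\xi)=\sum_{k\ge0}B_i^k(t,\xi)+\sum_{k<0}\big(B_i^k(t,\xi)-1\big),$$
except that, during each $k$-window, $B_i^k+B_i^{k+1}$ is replaced by
$$(1-\lambda)(B_i^k+B_i^{k+1})+2\lambda B_i[b_k,c(t),b_{k+2}].\tag{8}$$
Set $y_i(t,0)=-\infty$. For compact $D\not\ni0$, only finitely many terms matter on $\mathbb R_{\ge0}\times D$, and $y_i$ is Lipschitz there. Moreover,
$$b_k\le W_i^0\le b_{k+1}\quad\Longrightarrow\quad k-1\le y_i\le k+2.\tag{9}$$

We say that *lane $k$* is present at time $t$ unless $t$ lies in a $(k-1)$-window. It has a level $c$, a base $\ell$ and a width $\omega$, given by
$$(c,\ell,\omega)=\begin{cases}(c_k,\ k,\ 1)&\text{outside the $k$-windows},\\ (c_{k+1},\ k+1-\lambda,\ 1+\lambda)&\text{in stage 1},\\ (c(t),\ k,\ 1+\lambda)&\text{in stages 2 and 3}.\end{cases}$$
The interval $(\ell,\ell+\omega)$ lies in $[k,k+2]$, and the intervals of different lanes present at the same time are disjoint. Put $\Lambda_k(t,p)=\ell+\omega S(p)$.

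With $P_i$ evaluated at the level of the lane, we claim that
$$P_i<2\ \Longrightarrow\ y_i\le\Lambda_k(t,P_i),\qquad P_i>-1\ \Longrightarrow\ y_i\ge\Lambda_k(t,P_i).$$
Indeed, the blocks at that level have total weight $\omega$ and obey (7). If $P_i<2$, then (7) shows that all higher blocks vanish, including $B_i^{k+1}$ in stage 3. If $P_i>-1$, then all lower blocks equal $1$, including $B_i^k$ in stage 1. This proves the claim. Consequently, for $-1<p<2$,
$$\operatorname{sign}\big(y_i(t,\xi)-\Lambda_k(t,p)\big)=\operatorname{sign}\big(P_i(t,\xi,c)-p\big).\tag{10}$$

*Step 4: the flow rate.* In Steps 4 and 5, let $|\mu|\le\rho(|\xi|)$. By (9), bounded values of $y_i$ confine $\xi$ to a compact set that excludes $0$. Hence there is a locally Lipschitz $M:\mathbb R\to\mathbb R_{\ge0}$ with $D^+_{f_i}y_i\le M(y_i)$ for $\xi\ne0$.

Suppose that $y_i(t,\xi)=\Lambda_k(t,p)$ for a lane present at $t$ and some $p\in(-1,2)$. By (10), $P_i=p$ there, and $y_i=\Lambda_k(\cdot,P_i)$ at nearby points with later times. Since $y_i$ is locally Lipschitz, $D^+_{f_i}y_i$ can be computed along the solution with constant $d=\mu/\rho(|\xi|)$. Lemma III.4c) gives
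$$D^+_{f_i}y_i\le H:=\partial_t^+\Lambda_k(t,p)+\frac\omega5\Big(r_i+K_{i,k}\sqrt{\operatorname{dist}(p,[0,1])}\Big),\tag{11}$$
where $K_{i,k}$ is a constant, equal to zero if $r_i\le0$.

Fix a Lipschitz $\zeta:[-1,2]\to[0,1]$ that vanishes at the endpoints and equals $1$ on $[-1/2,3/2]$. For $Y=\Lambda_k(t,p)$ as above, define
$$F_i(t,Y)=\zeta(p)H+(1-\zeta(p))M(Y).$$
For all other $Y$, define $F_i(t,Y)=M(Y)$. Then $F_i$ is measurable in $t$, continuous in $Y$, and bounded for bounded $Y$. Furthermore,
$$D^+_{f_i}y_i(t,\xi,\mu)\le F_i(t,y_i(t,\xi)),\qquad\xi\ne0.\tag{12}$$

*Step 5: the jump rate.* Define
$$A_e(t,Y)=\sup\{y_{e^+}(t,G_e(t,\xi,\mu)):\ y_{e^-}(t,\xi)\le Y,\ |\mu|\le\rho(|\xi|)\}.$$
This function takes values in $[-\infty,\infty)$ and is nondecreasing in $Y$. By (10) and Lemma III.4d), every lane present at $t$ satisfies
$$A_e(t,\Lambda_k(t,q))\le\Lambda_k(t,a_e(q)),\qquad 0\le q\le\bar q_e.\tag{13}$$

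We also claim that, for each bounded set of values $Y$, there is $\delta>0$ such that
$$A_e(t,Y)\le Y-\delta\quad\text{for all $t$ and all repaying $e$}.\tag{14}$$
For a repaying $e$, each block is the same nondecreasing function of $(W^0,Q)$ in the modes $e^-$ and $e^+$. By Lemma III.4e), no block increases at the jump. It therefore suffices to find a uniform decrease when $y_{e^-}(t,\xi)$ lies in a bounded set.

Choose $k$ with $b_k\le W^0_{e^-}(t,\xi)-1/2\le b_{k+1}$. By (8), some block with $[b,b']\supset[b_k,b_{k+1}]$ has weight at least $1/2$. Let $Q$ and $P=\Theta(Q)$ be the values entering this block before the jump. They range over a bounded set.

The argument of $\operatorname{sat}$ in (6) is at least $\min\{1/2,S(P)\}$ before the jump, and at most $\max\{1/2,S(P)\}$ after it. It drops by at least $S(\Theta(Q))-S(\Theta(Q-\eta))$. The block therefore decreases by a uniformly positive amount, which proves (14).

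*Step 6: the certificate.* Choose a continuous $N(Y)\ge1$ that bounds every $|F_i(t,Y)|$, and also the local Lipschitz modulus of every $y_i$ at the points where $y_i=Y$. Let
$$\vartheta(Y)=\int_{-\infty}^Y\frac{e^s}{N(\min\{s,0\})}\,ds,\qquad\vartheta(-\infty)=0.$$
This is a $C^1$ diffeomorphism from $\mathbb R$ onto $(0,\infty)$. Define $\varphi_i(t,0)=0$ and
$$v_i=\vartheta\circ y_i,\qquad\varphi_i(t,\vartheta(Y))=-\vartheta'(Y)F_i(t,Y),\qquad\alpha_e(t,\vartheta(Y))=\vartheta(A_e(t,Y)).$$

Condition a) of Definition II.2 follows from (9) and Lemma III.3a). Since $\vartheta'(Y)N(Y)=e^Y$ for $Y\le0$, the $v_i$ are locally Lipschitz also at $\xi=0$, and the $\varphi_i$ are Carathéodory.

Take $\chi=\phi_2\circ\rho^{-1}$. Then $v_i\ge\chi(|\mu|)$ implies $|\mu|\le\rho(|\xi|)$, so b) and c) follow from Steps 4 and 5. At $\xi=0$ they follow from Assumption 1. Finally, $v_{e^-}\le\chi(|\mu|)$ implies $|\xi|\le\phi_1^{-1}(\chi(|\mu|))$, so Assumption 1 yields d).

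*Step 7: a barrier for the comparison systems.* Let $\sigma\in\mathcal{SW}$ have debt $q(t)$, and let $z$ solve (3) from time $t_0$. Then $Y=\vartheta^{-1}(z)$ satisfies $\dot Y\le F_{\sigma_1(t)}(t,Y)$ where it is finite, and $Y(t)\le A_e(t,Y(t^-))$ at impulses.

Let $k$ be any integer with $Y(t_0)\le k$. At least one of the lanes $k$ and $k+1$ is present at $t_0$; call its index $j(t_0)$. Keep this index until a $(j-1)$-window opens, then lower it by one, and continue in this way. Lane $j(t)$ is always present.

By the formulas for $\ell$ and $\omega$, the function $\Lambda(t,p)=\Lambda_{j(t)}(t,p)$ is continuous in $t$, also when the index is lowered. The only exception is an upward jump when a window of the current index opens. We claim that
$$Y(t)\le\Lambda(t,q(t))\qquad\text{for all }t\ge t_0.\tag{15}$$

The inequality holds at $t_0$. It is preserved at the upward jumps and, by (13), at impulses. If it failed during a flow in mode $i$, there would be an interval $[t_1,t_2]$ free of these events, with equality at $t_1$ and strict violation on $(t_1,t_2]$.

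Shorten this interval so that $Y(t)=\Lambda(t,p(t))$ with $0\le q(t)\le p(t)<3/2$. If $r_i>0$, then $q(t_1)<1$ because the flow continues, so we may also assume $p(t)<1$. In either case $\zeta(p)=1$ and the term containing $K_{i,k}$ in (11) vanishes. Hence $\dot p\le r_i\le\dot q$ almost everywhere. This contradicts $p(t_1)=q(t_1)$ and $p(t_2)>q(t_2)$, and proves (15).

It follows that
$$Y(t_0)\le k\quad\Longrightarrow\quad Y(t)\le k+3\quad\text{for all }t\ge t_0.\tag{16}$$
For an integer $k'<k$, Step 2 shows that $j(t)\le k'$ after time $T=\sum_{l=k'}^k2E_l$. Therefore
$$Y(t_0)\le k,\quad t-t_0\ge T\quad\Longrightarrow\quad Y(t)\le k'+2.\tag{17}$$

*Step 8: decay with the number of jumps.* Suppose that $t-t_0<T$ and that $Y>k'$ on $[t_0,t]$. Then $Y$ stays in $[k',k+3]$. Its total increase along flows is bounded because $F_i$ is bounded there. Its total increase at nonrepaying transitions is bounded by (O2). Each repaying transition lowers it by $\delta$, by (14). Hence $n^\sigma_{(t_0,t]}<N_*$ for some $N_*$ depending only on $k$ and $k'$.

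Thus, if $t-t_0+n^\sigma_{(t_0,t]}\ge T+N_*$, then either (17) applies or $Y\le k'$ somewhere in $[t_0,t]$. By (16), $Y(t)\le k'+3$ in both cases. This is uniform attractivity for $z$. Also, (16) gives the $\mathcal K_\infty$ bound $z(t)\le\vartheta(\vartheta^{-1}(z(t_0))+4)$. So (3) is strongly GUAS. ∎

**Remark 2.** The proof builds the certificate from the trajectories, so it is not a computational procedure. We make no claim for the two-measure setting of [1], or for activation-time constraints that fail Definition II.4. ∘

## IV. Limits of the Comparison Method

The certificate above is time-varying and has nonlinear rates even when (1) is time-invariant. We first show that neither feature can be removed.

Fix a smooth nondecreasing function $\varsigma$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Consider the planar system with two inputs
$$\dot x=-x,\qquad G(\xi,\mu)=\begin{bmatrix}\varsigma(\xi_2)\sin(\mu_1)\big[\xi_1+\xi_1^2\big(1-\varsigma(\mu_2/4)\big)\big]\\ \mu_2\end{bmatrix}.\tag{18}$$

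We also wish to rule out vector Lyapunov functions [20]. Given any $V:\mathbb R^2\to\mathbb R^k_{\ge0}$, a *box* is a set $\{\xi:V_j(\xi)\in I_j,\ 1\le j\le k\}$, where each $I_j\subset\mathbb R_{\ge0}$ is an interval containing $0$.

Say that $V$ *certifies the period* $T$ if there is $\chi\in\mathcal K_\infty$ with the following property. For every ball there are boxes $\Omega_n(t)$, $n\ge0$, $t\in[0,T]$, such that:

- $\Omega_0(0)$ contains the ball;
- $e^{-(t'-t)}\Omega_n(t)\subset\Omega_n(t')$ for $t\le t'$;
- $G(\xi,\mu)\in\Omega_{n+1}(0)$ whenever $\xi\in\Omega_n(T)$ and $|\xi|\ge\chi(|\mu|)$;
- $\sup\{|\xi|:\xi\in\Omega_n(T)\}\to0$ as $n\to\infty$.

Suppose that $\max_jV_j$ has $\mathcal K_\infty$ bounds, and that the solutions $z$ of some comparison system bound $V(x(t))$ componentwise while $|x|\ge\chi(|u|)$. If these solutions tend to zero under impulses at $T,2T,\dots$, then the sets $\{V\le z(t)\}$ are such boxes. The comparison system may be nonlinear and time-varying.

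**Theorem IV.1.** *System (18) is strongly ISS over $\mathcal{SW}_{\rm adt}[1,\ln8]$, and hence has a certificate as in Theorem III.1. Nevertheless, for every $T>0$:*

*a) No $V$ with finitely many components certifies the period $T$. In particular, no certificate with $v$ independent of $t$ makes (3) weakly GUAS over $\mathcal{SW}_{\rm adt}[1,T]$.*

*b) No certificate with $\varphi(t,\cdot)$ and $\alpha(t,\cdot)$ linear makes (3) weakly GUAS over $\mathcal{SW}_{\rm adt}[1,T]$, even if $v$ is time-varying.*

The proof is given in Section V-E.

We next show that the restriction on the class cannot be dropped. For $0\le\theta_1<\theta_2\le\infty$, let $\Gamma[\theta_1,\theta_2]$ be the class of nonswitched sequences whose impulses are at least $\theta_1$ apart and whose flow intervals last at most $\theta_2$.

**Theorem IV.2.** *The equivalence in Theorem III.1 holds over $\Gamma[\theta_1,\theta_2]$ for every system satisfying Assumption 1 if and only if $\theta_1=0$ or $\theta_2=\infty$. In all other cases, some planar linear time-invariant system is strongly ISS over this class and has no certificate for which (3) is even weakly GUAS over it.*

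*Proof.* If $\theta_1=0$ or $\theta_2=\infty$, the class is of type (C3) or (C4). Otherwise, take $\varrho\in(0,1)$ and put
$$p(\tau)=\varrho\,\frac{2\tau-\theta_1-\theta_2}{\theta_2-\theta_1},\qquad b=\begin{bmatrix}p(0)\\p'(0)\end{bmatrix}.$$
Consider $\dot x_1=x_2$, $\dot x_2=0$, $G(\xi)=\xi_1b$. A flow of duration $\tau$ followed by a jump maps $ab$ to $p(\tau)ab$. Since $|p|\le\varrho$ on $[\theta_1,\theta_2]$, solutions decay geometrically in the number of jumps. Since $\theta_2<\infty$, the system is strongly ISS.

Let $l=\lfloor\theta_2/\theta_1\rfloor+1$, $\tau_+=l\theta_1$ and $\tau_-=\theta_2-(l-1)\theta_1$. Then $\tau_+>\theta_2$ and $0\le\tau_-<\theta_1$. We can therefore fix $\varrho$ so close to $1$ that
$$g:=\min\{\varrho|p(\tau_+)|,\ \varrho^{2l-1}|p(\tau_-)|\}>1.$$

Let a certificate be given. Suppose that, just after an impulse at time $t_0$, a solution of (3) has the value $v(t_0,ab)$. Consider two admissible continuations of equal duration:

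- A has $l$ gaps of length $\theta_1$, followed by one of length $\theta_2$.
- B has one gap of length $\theta_2$, followed by $l$ of length $\theta_1$.

Let $t_*=t_0+\theta_2$. Starting from $ab$, let $\xi_A=x(t_*)$ under A, and let $\xi_B=x(t_*^-)$ under B. Recall that $v$, evaluated along a zero-input trajectory, solves (3).

If $v(t_*,\xi_A)\ge v(t_*,\xi_B)$, choose A. By Remark 1, the comparison solution can be lowered at $t_*$ to $v(t_*,\xi_B)$, and can then follow $v$ along the trajectory from $\xi_B$. That trajectory experiences the gaps $\tau_+$ and $\theta_2$.

Otherwise, choose B. Lower the left limit at $t_*$ to $v(t_*,\xi_A)$, and follow $v$ along the trajectory that jumps from $\xi_A$. That trajectory experiences $2l-1$ gaps $\theta_1$ and one gap $\tau_-$.

In both cases, the comparison solution ends the continuation with the value $v(t_0+l\theta_1+\theta_2,a'b)$, where $|a'|\ge g|a|$. Repeating the choice produces a sequence in the class and an unbounded solution of (3). ∎

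## V. Remaining Proofs

### A. Proof of Proposition II.5

We use the following rules.

| Class | $r_i$ | $\bar q_e$ | $a_e(q)$ |
|---|---|---|---|
| (C1) | $-1/(N_0\tau_D)$ | $1-1/N_0$ | $q+1/N_0$ |
| (C2) | $1/(N_0\tau_D)$ | $1$ | $[q-1/N_0]_+$ |
| (C3) | $-1/\theta_i$ on $I_{\min}$, $1/\theta_i$ on $I_{\max}$ | $0$ if $e^-\in I_{\min}$, else $1$ | $1$ if $e^+\in I_{\min}$, else $0$ |
| (C4) | $0$ | $1$ | $0$ |

For (C1) and (C2), $N_0q(t)$ is the supremum over $s\in[0,t]$ of $n^\sigma_{(s,t]}-(t-s)/\tau_D$ and of its negative, respectively. So the rules generate these classes. For (C3) and (C4) this is immediate.

To check (O1), replace each duration $h_l$ by $(1-\varepsilon)h_l+\delta$ in modes with $r_i>0$, and by $h_l+\delta$ in the other modes. Put $q'=q+\delta'$, and choose $\varepsilon,\delta,\delta'>0$ small, in this order. The new word belongs to $\mathcal W_i(q')$, for the following reasons.

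- In (C1), longer flows lower the debt and absorb $\delta'$.
- In (C2), the debt at the end of a flow interval is a maximum of finitely many quantities $q_0+r\sum h_l-N/N_0$, with $q_0\in\{0,q\}$ and $N\ge0$. Since $q<1$, those equal to $1$ involve a positive duration. The factor $1-\varepsilon$ therefore makes all of them smaller than $1$.
- In (C3), every flow interval has its own constraint, which the perturbation makes strict.
- In (C4), there is no constraint.

It remains to embed the new word at time $s$. In (C1) and (C4), prolong its first and last flow intervals. In (C2), fill $(0,s]$ with impulses at most $\tau_D$ apart, the last one at $s$. Resume such impulses shortly after the word ends.

In (C3), prolong an initial mode in $I_{\min}$ back to time $0$. If the initial mode is in $I_{\max}$, precede it by intervals of length exactly $\theta_i$, truncated at time $0$. Complete the last interval to an admissible length, and continue with lengths $\theta_i$. The required transitions exist because every mode can be entered and left.

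Condition (O2) is clear for (C1). In (C2) and (C4), all transitions are repaying, with $\eta=1/N_0$ and $\eta=1$, respectively. In (C3), with $\eta=1$, every nonrepaying transition begins or ends an interval in a mode of $I_{\min}$. This bounds their frequency. ∎

### B. Proof of Lemma III.3

Following [17], choose a locally Lipschitz $\rho\in\mathcal K_\infty$ with $\nu\circ\rho\le\mathrm{id}/2$. Close the loop with $u(t)=d(t)\rho(|x(t^-)|)$, where $|d|\le1$.

On a compact interval starting at $t_0$, (2) shows that $R=\sup|x|$ satisfies $R\le\max\{\beta(|x(t_0)|,0),R/2\}$. Hence solutions are complete and bounded by $\beta(|x(t_0)|,0)$. If $|x|\le R$ from some time on, then (2) gives $|x|\le R/2$ once the further time plus the further number of jumps exceeds a bound depending only on $R$.

Iteration gives uniform attractivity, and hence a $\mathcal{KL}$ estimate. By [18, Proposition 7], every $\mathcal{KL}$ function is bounded by $\kappa_1^{-1}(\kappa_2(r)e^{-2s})$ for some $\kappa_1,\kappa_2\in\mathcal K_\infty$. Decreasing $\kappa_1$, we may take it locally Lipschitz.

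Attach a disturbance $d$ to a word $w$ as follows. Each flow interval receives a measurable function on $[0,\infty)$, read from the start of that interval, and each transition receives a vector. All values lie in the unit ball. Let $\Phi(t,w,\xi,d)$ be the final closed-loop state when $w$ is run from state $\xi$ at time $t$. We claim that
$$\kappa_1(|\Phi(t,w,\xi,d)|)\le\kappa_2(|\xi|)e^{-2|w|}\qquad\text{for all }w\in\mathcal W_i(0).\tag{19}$$
This holds for the approximating words in (O1). Their solutions stay in a fixed ball. By continuous dependence on the durations, the solution for $w$ exists and also satisfies (19).

Define
$$W_i(t,q,\xi)=\ln\sup_{w\in\mathcal W_i(q),\ d}e^{|w|}\kappa_1(|\Phi(t,w,\xi,d)|).$$
The word of length zero and (19) give a), with $\psi_j=\ln\kappa_j$. Monotonicity in $q$ follows from (4). Right-continuity follows from (O1) and continuous dependence.

For $\xi$ in a compact set excluding $0$, (19) shows that only words of bounded length matter in the supremum. These have bounded duration and a bounded number of jumps, and their solutions stay in a fixed ball. By Assumption 1 and Gronwall's inequality, the corresponding terms have a common Lipschitz constant in $(t,\xi)$. This proves b).

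Finally, c) and d) follow by prefixing a flow of duration $h$, or the transition $e$, to the words allowed from the resulting debt. ∎

### C. Proof of Lemma III.4

The function $q\mapsto W_i(t,q,\xi)-\kappa q$ is right-continuous and decreases at rate at least $\kappa$. So the minimum in (5) exists, and
$$Q_i(t,\xi,c)\le q\iff W_i(t,q,\xi)\le c+\kappa q.\tag{20}$$
Note that $\Theta_i$ is increasing and fixes $-1$, $2$ and every point of $[0,1]$.

a) Changing $W_i-c$ by at most $\varepsilon$, uniformly in $q$, changes $Q_i$ by at most $\varepsilon/\kappa$. Also, $Q_i$ is bounded on the sets considered. Now apply Lemma III.3b).

b) If $W_i^0\le c-1$, then (20) with $q=-1$ gives $Q_i\le-1$. If $W_i^0\ge\Psi(c+1)$, then $\psi_1(|\xi|)\ge c+1$, and so $Q_i\ge1/\kappa\ge2$.

c) Let $q=Q_i(t,x(t),c(t))$. Suppose first that $r_i\le0$ or $0\le q<1$. For small $h>0$,
$$W_i(t+h,q+r_ih,x(t+h))\le W_i(t,q,x(t))-h.$$
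For $q\in[0,1]$ this is Lemma III.3c). For other $q$, apply that lemma at $\operatorname{sat}q$ and use monotonicity. Since $\kappa|r_i|\le1/2$, the right-hand side is at most
$$c(t)+\kappa q-h\le c(t+h)+\kappa(q+r_ih).$$
By (20), the value of $Q_i$ at $t+h$ is at most $q+r_ih$. Therefore $D^+p\le r_i$.

In the remaining case, $r_i>0$ and $q\notin[0,1)$. The right derivative of $\Theta_i$ at $q$ is then $2\sqrt{\operatorname{dist}(p,[0,1])}$. The assertion follows because $Q_i$ is Lipschitz along the solution.

d) By (20) and Lemma III.3d),
$$W_{e^+}(t,a_e(q),\xi')\le c+\kappa q-1\le c+\kappa a_e(q).$$
Apply (20) again.

e) For every real $q$, we have $\operatorname{sat}(q-\eta)\ge a_e(\operatorname{sat}q)$. Hence
$$W_{e^+}(t,q-\eta,\xi')\le W_{e^-}(t,q,\xi)-1.$$
Taking $q=0$ gives the first inequality. Taking $q=Q_{e^-}(t,\xi,c)$ and using $\kappa\eta\le1$ gives the second. ∎

### D. Proof of Corollary III.2

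We use the construction of Section III. Here all $r_i<0$. Thus $F_i$ is locally Lipschitz in $Y$, uniformly in $t$, and $F_i\ge-C$ for some $C\ge1$. Extend it by $F_i=-1$ for $t<0$.

The class contains the impulse-free sequence in mode $i$. By (16) and (17), the solutions of $\dot Y=F_i(t,Y)$ satisfy
$$Y(s)-C(t-s)\le Y(t)\le Y(s)+4,\qquad t\ge s,$$
and tend to $-\infty$ as $t-s\to\infty$, uniformly for $Y(s)$ bounded above. In particular, they exist on all of $\mathbb R$.

Choose $T$ so that $Y(s)\le0$ implies $Y(s+T)<0$. For $k\in\mathbb Z$, let $Y^k$ be the solution with $Y^k(kT)=0$. Then $Y^k<Y^{k+1}$. By the preceding properties, $Y^k(t)$ is bounded when $kT-t$ is bounded, and tends uniformly to $\pm\infty$ as $kT-t\to\pm\infty$.

Let $\Pi_i(t,Y)$ be constant along solutions, with $\Pi_i(0,\cdot)$ piecewise affine and equal to $kT$ at $Y^k(0)$. This function is locally Lipschitz, and it is increasing and locally bi-Lipschitz in $Y$. It lies in $[kT,(k+1)T]$ when $Y^k(t)\le Y\le Y^{k+1}(t)$. Hence
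$$Z_i(t,Y)=\exp(\Pi_i(t,Y)-t)$$
and $\vartheta(Y)$ bound each other through $\mathcal K_\infty$ functions independent of $t$.

Repeat Step 6 with $Z_i(t,\cdot)$ in place of $\vartheta$. That is, set $v_i=Z_i(t,y_i)$ and $\alpha_e(t,Z_{e^-}(t,Y))=Z_{e^+}(t,A_e(t,Y))$, with $Z_i(t,-\infty)=0$. This change of variable turns $\dot Y\le F_i(t,Y)$ into $\dot z\le-z$, and it preserves strong GUAS. ∎

### E. Proof of Theorem IV.1

*Stability.* A jump with $\mu_2\ge4$ does not increase $|x_1|$. After a jump with $\mu_2<4$, a flow of duration at least $\ln8$ gives $x_2\le1/2$. The next jump then sets $x_1$ to zero permanently. Hence
$$|x_1(t)|\le\big(|x_1(t_0)|+|x_1(t_0)|^2\big)e^{-(t-t_0)},\qquad|x_2(t)|\le|x_2(t_0)|e^{-(t-t_0)}+\|u_{(t_0,t]}\|_\sigma.$$
Since $n^\sigma_{(t_0,t]}\le1+(t-t_0)/\ln8$, the system is strongly ISS.

*Proof of a).* Suppose that $V$ has $k$ components and certifies the period $T$. We will find boxes $\Omega^0,\dots,\Omega^k$ and sets $R^0,\dots,R^k$ such that
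$$R^a\subset\Omega^b\iff a\ne b.\tag{21}$$
This is the classical obstruction to small order dimension [21]. Indeed, choose $\xi^a\in R^a\setminus\Omega^a$ and a component $j(a)$ that excludes $\xi^a$ from $\Omega^a$. Two indices $a\ne b$ share the same component. The corresponding intervals of $\Omega^a$ and $\Omega^b$ are then not nested, which is impossible.

Put $\delta=(\ln2)/(k+1)$ and $s_a=(k+1-a)\delta$ for $0\le a\le k$. Fix an integer $N>T/\delta$. Define $\Delta_k,\dots,\Delta_0$ successively by
$$\Delta_a=2+\sum_{a<b\le k}(T+2+N\Delta_b).$$
Choose $\lambda_0>(N+1)\Delta_0$ with $e^{\lambda_0}\ge\chi(2+2e^T)$. Let
$$R(c,s)=[0,e^c]\times[0,e^s],\qquad h_n(t,s)=\sup\{c:\ R(c,s)\subset\Omega_n(t)\}.$$
The function $h_n$ is nonincreasing in $s$. For $0\le t\le t+\tau\le T$, the flow gives
$$h_n(t+\tau,s-\tau)\ge h_n(t,s)-\tau.\tag{22}$$
Take the initial ball so large that $h_0(T,0)>2\lambda_0$. For large $n$, we have $h_n(T,0)=-\infty$.

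*Claim.* For every $a$ and every $\lambda\in[\lambda_0,2\lambda_0]$, there are $n$, $t$ and $D\in[\lambda,\lambda+N\Delta_a]$ such that
$$h_n(t,\ln2)\ge\lambda-T,\qquad h_n(t,s_a)\le D,\qquad h_n(t,s_a-\delta)>D+\Delta_a-1.\tag{23}$$

To prove this, choose $n\ge1$ with $h_{n-1}(T,0)>\lambda\ge h_n(T,0)$. Then $(e^\lambda,1)\in\Omega_{n-1}(T)$. Applying the jump with all $\mu\in[0,\pi/2]\times[0,2e^T]$ gives
$$R(\lambda,T+\ln2)\cup R(2\lambda,\ln2)\subset\Omega_n(0).$$
The first rectangle and (22) give the first inequality in (23) for all $t\in[0,T]$.

Let $l\in\{0,\dots,N\}$ be the least index with $h_n(lT/N,s_a)\le\lambda+(N-l)\Delta_a$. The index $N$ qualifies by the choice of $n$. The index $0$ does not, because $h_n(0,s_a)\ge2\lambda$. Put $t=lT/N$ and $D=\lambda+(N-l)\Delta_a$. Minimality gives $h_n(t-T/N,s_a)>D+\Delta_a$. Since $T/N<\delta<1$, (22) yields the last inequality in (23). This proves the claim.

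Apply the claim successively for $a=0,\dots,k$, with $\lambda=\lambda_a$. Call the resulting box $\Omega^a$ and the resulting number $D_a$, and set $\lambda_{a+1}=D_a+T+2$. Inductively, $\lambda_a\le\lambda_0+(N+1)\Delta_0<2\lambda_0$ for $a\le k$, so the claim applies at every step. Let $R^a=R(D_a+1,s_a)$.

The second inequality in (23) gives $R^a\not\subset\Omega^a$. Now let $a<b$. Since $D_a+1<\lambda_b-T$, the first inequality gives $R^a\subset\Omega^b$. Also $s_b\le s_a-\delta$ and $D_b-D_a\le\Delta_a-2$, so the third inequality gives $R^b\subset\Omega^a$. This establishes (21) and the first assertion.

For the second assertion, suppose that a certificate with time-invariant $v$ makes (3) weakly GUAS. Take impulses at $T,2T,\dots$, and consider all solutions of (3) that start in $[0,z_0]$ at time $0$. By Remark 1, their values at time $nT+t$ (their left limits, if $t=T$) form an interval containing $0$. The preimages of these intervals under $v$ are boxes with the four required properties. So $v$ would certify the period $T$, which we have excluded.

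*Proof of b).* Let $\varphi(t,z)=p(t)z$ and $\alpha(0,z)=Dz$, and suppose that (3) is weakly GUAS. The class contains the impulse-free sequence. Hence the linear equation $\dot z=-p(t)z$ is uniformly asymptotically stable, and $\exp(-\int_0^tp)\le Ce^{-\varepsilon t}$ for some $C,\varepsilon>0$.

Take $\mu=(\pi/2,2)$ and $\xi^0=(X,2)$, with $X\ge e$ and $\phi_1(X)\ge\chi(|\mu|)$. Let $\xi^{n+1}=G(\xi^n,\mu)$. The first component of $\xi^n$ increases with $n$ and is at least $e^{2^n}$. Condition c), applied $n$ times at $t=0$, gives $v(0,\xi^n)\le D^nv(0,\xi^0)$. Flowing from $\xi^n$ for time $2^n$, we obtain
$$\phi_1(1)\le v\big(2^n,e^{-2^n}\xi^n\big)\le Ce^{-\varepsilon2^n}D^nv(0,\xi^0).$$
The right-hand side tends to zero, a contradiction. ∎

## VI. Conclusions

For systems with finitely many modes and transitions that satisfy Assumption 1, the scalar comparison method with one sequence-independent Lyapunov function per mode is exact for strong ISS over ordered classes. These include the usual one-sided dwell-time classes, and the average and reverse average dwell-time classes with a fixed chatter bound. In general, exactness requires time-varying functions and nonlinear rates, even for time-invariant systems. It fails under every range dwell time $0<\theta_1<\theta_2<\infty$. It remains to determine how many time-varying functions such two-sided constraints require, and whether the certificates can always be chosen smooth.
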